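\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\mainmatter

\title{Large Markov Equivalence Classes:\\ Ko\v{c}ka's Conjecture Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Large Markov Equivalence Classes}
\institute{}
\maketitle

\begin{abstract}
In \cite{Pena2013}, an informal conjecture of Ko\v{c}ka is left open: A large Markov equivalence class of directed acyclic graphs (DAGs) is a product of smaller independent classes. We take these factors to be the chain components of the essential graph (EG). We give a graph with $n$ nodes and $m$ edges the weight $(p/(1-p))^m$, and we condition on its class having at least $t$ members, where $t \to \infty$ and $t \leq (n!)^{1-\varepsilon}$. For every fixed $p<1/2$, the conjecture holds: With high probability, the class is exactly a product of $\Theta(\log\log t)$ classes of complete graphs of almost equal order. For every fixed $p \geq 1/2$, which includes the uniform distribution, it fails: One factor has size at least $t^{1-o(1)}$. In between, the number of dominant factors takes the values $1,2,3,\ldots$ at explicit thresholds. The conjecture also holds when $p=\Theta(1/n)$ and $\log t=\Theta(n)$. Furthermore, we count asymptotically the classes with at least $k!$ members as $k \to \infty$, which answers a question of Schmid and Sly, and we determine the limiting ratio of disconnected EGs to disconnected DAGs.
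\end{abstract}

\section{Introduction}

A Bayesian network model can be represented by any of the directed acyclic graphs (DAGs) in a Markov equivalence class, or by the essential graph (EG) of that class.\footnote{Graphs are labeled and logarithms are natural. We write whp for ``with probability tending to 1''.} What a learning algorithm saves by working with EGs depends on how large the classes are. On average, they are small. Gillispie and Perlman found by enumeration that the ratio of EGs to DAGs is about 0.27 for 7-10 nodes \cite{GP2002}. Pe\~{n}a obtained similar values for up to 31 nodes by Markov chain Monte Carlo sampling \cite{Pena2013}, and Schmid and Sly proved that the ratio has a positive limit \cite{SS2022}. However, a class on $n$ nodes can have up to $n!$ members, and the choice of representation matters most for the large classes. How many of them are there, and what do they look like?

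The second question is discussed at length in \cite[Section 3]{Pena2013}. As recounted there, Ko\v{c}ka suggested that a large class is just a combination of independent smaller classes \cite[p. 1411]{Gillispie2006}. Pe\~{n}a interprets the independent classes as the connected components of the EG. He expects the conjecture to hold, with a ratio near $0.27^j$ for the graphs with $j$ connected components, but such graphs are too rare for his sampler. As to the first question, the best result that we know of is \cite[Theorem 1.1]{SS2022}: The size $S$ of the class of a uniformly random DAG satisfies
\begin{equation}\label{eq:ss}
\Pr(S>t) \leq C \exp(-(\log t)^{1+a})
\end{equation}
with $a=1/20$. Schmid and Sly ask whether $a$ can be taken arbitrarily close to 1. Expected and typical class sizes have also been studied for DAGs generated from a random order \cite{Katz2019}, for sparse random DAGs \cite{Jahn2025}, and for preferential attachment graphs \cite{ES2026}. We do not know of any earlier description of a class that is conditioned on being large.

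In this paper, we address both questions. Since Ko\v{c}ka's statement is informal, we first fix its meaning. The chain components of an EG are the connected components of its undirected part. The members of the class are obtained by orienting each chain component $\tau$ acyclically and without v-structures, independently of the other components \cite{AMP1997}. These orientations form an equivalence class on $\tau$, which we call a \emph{factor}. If $S_\tau$ denotes its size, then
\[
S=\prod_\tau S_\tau .
\]
This refines the factorization into connected components. We say that the conjecture holds for a random class if, given that $S$ is large, whp every factor has size $S^{o(1)}$.

We consider the usual edge-penalizing distributions. Let $0<p<1$, $q=1-p$ and $w=p/q$. The \emph{random DAG} and the \emph{random EG} on $n$ nodes are drawn with probability proportional to $w^m$, where $m$ is the number of edges. The value $p=1/2$ gives the uniform distributions. All our structural results hold for both the random DAG and the random EG. For fixed $p$, and classes that are large but not close to $n!$, we show that the conjecture holds if and only if $p<1/2$. Thus, the uniform distribution is a critical point, at which the conjecture fails.

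Section \ref{sec:structure} describes the structure of large classes. Section \ref{sec:ratios} counts them in the uniform case and treats the ratios left open in \cite{Pena2013}. Section \ref{sec:discussion} discusses the results and their limits. The proofs are in five appendices.

\section{Structure of Large Classes}\label{sec:structure}

Given $t$, let $k$ be the least integer such that $k! \geq t$, and let $L=\log k$. Note that $k \sim \log t/\log\log t$ and $L \sim \log\log t$. Define
\[
\alpha=-\log\max(p,q), \qquad \beta=\max(0,\log(q/p)), \qquad \gamma=\frac{\beta L}{2\alpha}.
\]
Let $J$ be a positive integer that minimizes $\varphi(j)=\log j+\gamma/j$. Explicitly, let $\gamma_j=j(j+1)\log(1+1/j)$. Then $J=1$ if $\gamma<\gamma_1$, and $J=j$ if $\gamma_{j-1}<\gamma<\gamma_j$. Moreover, $J \sim \gamma$ if $\gamma \to \infty$. A chain component is \emph{nontrivial} if it has at least two nodes.

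\begin{thm}\label{the:main}
Fix $\varepsilon>0$. Let $t \to \infty$, and let $n$ and $p$ vary with $t$ so that $\varepsilon \leq p \leq 1-\varepsilon$ and $t \leq (n!)^{1-\varepsilon}$. If $p \geq 1/2$, then $t \leq n!$ suffices. For both the random DAG and the random EG,
\begin{equation}\label{eq:tail}
-\log \Pr(S \geq t)=\frac{\alpha k^2}{2}+(\varphi(J)+o(1))\frac{\alpha k^2}{L}.
\end{equation}
Assume also that $\gamma$ tends to a limit $\gamma_\infty \in [0,\infty]$ different from $\gamma_1,\gamma_2,\ldots$. Then, conditionally on $S \geq t$, the following hold whp.
\begin{itemize}
\item[(i)] If $\gamma_\infty<\gamma_1$, then some chain component contains a clique of $(1-o(1))k$ nodes, and its factor has size $S^{1-o(1)}$.
\item[(ii)] If $\gamma_\infty>\gamma_1$, then every nontrivial chain component is a complete graph on $(1+o(1))k/J$ nodes, and its factor has size $S^{(1+o(1))/J}$. There are $(1+o(1))J$ such components, hence exactly $J$ if $\gamma_\infty$ is finite.
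\end{itemize}
\end{thm}

The proof can be found in Appendix C. We draw three conclusions from the theorem. First, $\gamma=0$ for $p \geq 1/2$. So a single factor dominates, and the conjecture fails. Second, $\gamma \to \infty$ for every fixed $p<1/2$. So the conjecture holds, and the number of nontrivial factors is asymptotic to
\[
\frac{\log(q/p)}{2\log(1/q)}\,\log\log t .
\]
Third, the change takes place in infinitely many steps when $1/2-p$ is of order $1/\log\log t$. Table \ref{tab:thresholds} locates the first steps.

\begin{table}[t]
\caption{Thresholds at which the number of dominant factors changes. The last column is $\gamma_j (\log 2)/2$.}\label{tab:thresholds}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c}
{\bf FACTORS} & $\gamma$ & $(1/2-p)\log\log t$\\
\hline 1 to 2 & 1.386 & 0.480\\
\hline 2 to 3 & 2.433 & 0.843\\
\hline 3 to 4 & 3.452 & 1.196\\
\hline 4 to 5 & 4.463 & 1.547\\
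\hline
\end{tabular}
\end{center}
\end{table}

The function $\varphi$ expresses a trade-off. Replacing one clique with $j$ disjoint cliques requires more nodes to reach the same class size, which accounts for the term $\log j$. It also requires fewer edges, which accounts for the term $\gamma/j$. This does not yet explain part (ii). Cliques that share even one node belong to the same factor, and the cost of sharing a node is far below the error term in (\ref{eq:tail}). Ruling this out takes a second, finer comparison.

The graphs used in practice are often sparse. The next theorem, proved in Appendix E, confirms the conjecture for exponentially large classes when the average degree is bounded.

\begin{thm}\label{the:sparse}
Let $n \to \infty$, $p=\Theta(1/n)$ and $\log t=\Theta(n)$. For both the random DAG and the random EG, conditionally on $S \geq t$, whp every factor has size $S^{o(1)}$.
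\end{thm}

\section{Counts and Ratios in the Uniform Case}\label{sec:ratios}

Let $A_n$ denote the number of DAGs on $n$ nodes, with $A_0=1$. One way to obtain a class with at least $k!$ members is to make $k$ nodes a clique, place any DAG on the remaining nodes, and add any arrows from the former to the latter. Almost all such classes arise in this way.

\begin{thm}\label{the:count}
As $k \to \infty$, uniformly in $n \geq k$, the number of EGs on $n$ nodes that represent at least $k!$ DAGs is
\[
(1+o(1))\binom{n}{k}2^{k(n-k)}A_{n-k}.
\]
On average, these EGs represent $(1+o(1))k!$ DAGs each.
\end{thm}

The proof can be found in Appendix D. Apply the theorem to $k-1$ and $k$, together with Lemma \ref{lem:a} below. It follows that, for the uniformly random DAG,
\[
\Pr(S \geq t)=2^{-k^2/2+O(k)}=2^{-(1/2+o(1))(\log t/\log\log t)^2}
\]
as $t \to \infty$ with $t \leq n!$. Therefore, (\ref{eq:ss}) holds for every $a<1$ and fails for $a=1$. This answers the question of Schmid and Sly.

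It remains to examine Pe\~{n}a's interpretation of the conjecture. He asks whether the ratio of EGs to DAGs is the same for connected and disconnected graphs, and he asks for the limiting fraction of connected EGs. Let $\lambda$ denote the limit of the ratio of EGs to DAGs, which exists by \cite[Theorem 1.3]{SS2022}.

\begin{thm}\label{the:components}
The fraction of EGs on $n$ nodes that are connected tends to 1. The ratio of EGs to DAGs tends to $\lambda$ among the disconnected graphs and, for each fixed $j \geq 1$, among the graphs with exactly $j$ connected components.
\end{thm}

So the limit is $\lambda$ and not $\lambda^j$. The reason is simple: Almost always, $j-1$ of the components are isolated nodes. The details are also in Appendix D.

\section{Discussion}\label{sec:discussion}

We have shown that whether a large class splits into small independent classes depends on the edge penalty. In the range of Theorem \ref{the:main}, it does not split when there is no penalty, whereas any fixed penalty splits it completely into cliques. So the uniform distribution is a poor guide to the large classes that occur under priors favoring sparsity. Note that the results are asymptotic and that $\log\log t$ grows very slowly. Note also that they concern random classes, and not the classes visited by a particular learning algorithm.

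Three cases are not covered. The first is $1/n \ll p \ll 1$, where we expect the conjecture to hold but have no proof. The second is $t=(n!)^{1-o(1)}$ with $p<1/2$, where there may be too few nodes to form the optimal number of cliques. The third is the structure at the thresholds $\gamma_\infty=\gamma_j$, where $j$ and $j+1$ cliques compete.

\section*{Appendix A: Decomposing a Class into Blocks}

We use the following standard facts. An arrow $x \to y$ is \emph{covered} if $\pa(y)=\pa(x) \cup \{x\}$. Two DAGs are equivalent if and only if they have the same adjacencies and v-structures \cite{VP1990}, and if and only if they are connected by reversals of covered arrows \cite{Chickering1995}. The chain components of an EG are chordal and can be ordered topologically, all the nodes of a component have the same parents outside it, and every chordal undirected graph is an EG \cite{AMP1997}. A connected DAG without v-structures has a unique source. A set of nodes is \emph{ancestral} if it contains the parents of its nodes.

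A \emph{block} of a DAG is a set $B=\{x_1,\ldots,x_r\}$ such that
\[
\pa(x_i)=P \cup \{x_1,\ldots,x_{i-1}\} \quad \text{for all } i.
\]
We call $P$ the \emph{parent set} of the block and $K=P \cup B$ its \emph{family}. The arrows $x_i \to x_{i+1}$ are covered. So $B$ lies in one chain component, and its $r!$ orders give equivalent DAGs in which the other nodes keep their parents.

If the parent set of one block is the family of another, then the two merge into a single block. A \emph{decomposition} of a class is a partition of one of its members into blocks, no two of which merge. We record it as the set of pairs $(B,P)$, so that it represents $\prod |B|!$ members. Every member is represented by some decomposition. The blocks can be ordered topologically, because a cycle of blocks would give a directed cycle of nodes. Related coverings of a class by products of permutations appear in \cite{BT2017,WBL2023}.

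Consider the formal sum $\sum_x ([\pa(x) \cup \{x\}]-[\pa(x)])$, which is essentially Studen\'y's standard imset \cite{Studeny2005}. It is unchanged by reversing a covered arrow. For a decomposition, it telescopes to $\sum_B ([K]-[P])$, and nothing further cancels. Hence, all the decompositions of a class have the same families, the same multiset of parent sets, and the same number of blocks.

Let $h$ be the number of nontrivial chain components. Let them contain $v$ nodes and $c$ blocks in total, and let $d=v-c$. These numbers depend only on the class. We write $r_1,\ldots,r_c$ for the sizes of these $c$ blocks.

\begin{lem}\label{lem:blocks}
(i) Some decomposition satisfies $S \leq 2^{c-h}\prod_i r_i!$.

(ii) For $b \geq 1$, at most $c^b$ decompositions have exactly $b$ blocks of size at least two. Each of them represents at most $(2e/(d+1))^{b-1}(d+1)!$ members.
\end{lem}

\begin{proof}
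We start with (i). The chain components can be treated separately. So it suffices to show that a class whose decompositions have $m$ blocks in all has at most $2^{m-1}$ decompositions. This is clear for $m=1$. For $m>1$, fix a decomposition and let $B$ be its last block, with parent set $P$ and family $K$. No parent set of a block meets $B$. Thus, in any other decomposition, the block $B'$ with family $K$ contains $B$ and has a parent set $P' \subseteq P$.

Delete the nodes of $B$. If $P'=P$, then $B'$ disappears. Otherwise, some other block has the parent set $P$, and we merge it with $B' \setminus B$. In both cases, we obtain a decomposition with $m-1$ blocks of the class induced on the remaining nodes. In the second case, the merged block is the only block that meets $P$ and whose family contains $P$, since two such blocks would form a cycle. So the original decomposition can be recovered from the new one and one bit. The claim follows by induction.

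We continue with (ii). Order the blocks topologically and list the families of those of size at least two. There are at most $c^b$ such lists. Consider two decompositions with the same list, and let $A$ be an ancestral union of blocks common to both that misses some node. In either decomposition, the first block outside $A$ equals $K \setminus A$, where $K$ is its family. If it is a single node in one decomposition, then the block with family $K$ in the other is the same node. Otherwise, $K$ is in both decompositions the first listed family not contained in $A$. In either case $A$ can be enlarged, and thus the decompositions coincide. Finally, $\sum_i (r_i-1)=d$ implies that $\prod_i r_i! \leq 2^{b-1}(d-b+2)!$, and $(d+1)!/(d-b+2)! \geq ((d+1)/e)^{b-1}$. \qed
\end{proof}

\section*{Appendix B: Counting Classes with Given Blocks}

In Appendices B-D, $\varepsilon \leq p \leq 1-\varepsilon$, and $C$ and $\eta$ denote positive constants that depend only on $\varepsilon$. The value of $C$ may change between occurrences. The \emph{mass} of a graph with $m$ nodes and $l$ edges is $p^l q^{\binom{m}{2}-l}$. Let $m!\,a_m$ be the total mass of the DAGs on $m$ nodes.

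Let $D$ be a DAG on a given set $A$ of $m$ nodes. The probability that $A$ is ancestral and induces $D$ in the random DAG is
\begin{equation}\label{eq:anc}
\mathrm{mass}(D)\,\frac{(n-m)!\,a_{n-m}}{n!\,a_n}.
\end{equation}
Given this event, the other nodes induce a random DAG on $n-m$ nodes, and the arrows from $A$ to them are present independently with probability $p$. By (\ref{eq:anc}), the expected number of ancestral sets of size $m$ is $a_m a_{n-m}/a_n$. The next lemma is a weak form of the asymptotics in \cite{BRRW1986}. We include a proof that is uniform in $p$.

\begin{lem}\label{lem:a}
The expected number of sources of the random DAG is at most $1/p$. Moreover, there is a $\rho \in [1,1/p]$ such that $\rho^{-m} \leq a_m \leq C\rho^{-m}$ for all $m$.
\end{lem}

\begin{proof}
Let $G_m$ contain each arrow $i \to j$ with $i<j \leq m$ independently with probability $p$. Let $T$ denote the number of topological orders. Then $a_m=\Ex[1/T(G_m)]$. The expected number of places where the node $m$ can be inserted into a given topological order of $G_{m-1}$ is at most $\sum_{i \geq 0} q^i=1/p$. So $a_m \geq p\,a_{m-1}$ by Jensen's inequality. This proves the first claim, and the same bound holds for sinks by symmetry.

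There is always an ancestral set of each size, so $a_{i+j} \leq a_i a_j$. Now, split $G_{i+j+1}$ into its first $i$ nodes, a middle node and its last $j$ nodes. Suppose that the middle node is a child of every sink of the first part and a parent of every source of the last part. Then $T$ is the product of its values on the two parts. Another application of Jensen's inequality gives $a_{i+j} \geq a_{i+j+1} \geq p^{2/p}a_i a_j$. The second claim follows from Fekete's lemma, applied to $a_m$ and to $p^{2/p}a_m$. \qed
\end{proof}

For a set $\mathcal{C}$ of classes, let $\mu_D(\mathcal{C})$ be the probability that the class of the random DAG is in $\mathcal{C}$, and let $\mu_E(\mathcal{C})=\Ex[1_{\mathcal{C}}/S] \leq \mu_D(\mathcal{C})$. The distribution of the random EG is proportional to $\mu_E$.

For each class, fix a decomposition as in Lemma \ref{lem:blocks}(i). Order the chain components topologically, the blocks within each component topologically, and the nodes within each block by label. This selects a member of the class. The \emph{pattern} of the class is the DAG that this member induces on the $v$ nodes of the nontrivial components, renamed $1,\ldots,v$ in this order, together with its division into components and blocks. We denote its mass by $\pi$.

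The first node of a block is its \emph{leader}. The other $d$ nodes of the pattern are \emph{followers}, and $f$ denotes the number of edges between followers. A block is \emph{linked} if it is not the first in its component. Since a component has a unique source, a linked block has a parent in its component. Consequently, the first block of a nontrivial component has at least two nodes, as otherwise it would merge with the second.

\begin{lem}\label{lem:upper}
The classes with a given nonempty pattern satisfy
\begin{equation}\label{eq:pattern}
\mu_E \leq C^c\rho^v\pi\big/\textstyle\prod_i r_i! \qquad \text{and} \qquad \mu_D \leq C^c\rho^v\pi .
\end{equation}
The classes with given values of $d$ and $c$, and with $f \geq f_0$, satisfy
\begin{equation}\label{eq:dc}
\mu_D \leq \rho^d\exp\Big(-\alpha\tbinom{d+1}{2}-\beta f_0-\eta c^2+Cc\log(d+2)\Big).
\end{equation}
\end{lem}

\begin{proof}
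The nontrivial components divide the remaining nodes into consecutive groups of sizes $g_0,\ldots,g_h$. The labels can be distributed among the groups and blocks in $n!/(\prod_j g_j!\prod_i r_i!)$ ways. The DAGs within group $j$ have total mass $g_j!\,a_{g_j}$, and the arrows that enter the group contribute a factor of at most 1. A node in a group is a parent of all or none of the nodes of a later component. So each node in the first $h$ groups contributes a further factor of at most $p^2+q^2$. Therefore,
\[
\mu_E \leq \frac{\pi}{\prod_i r_i!}\sum_{g_0+\cdots+g_h=n-v}\frac{a_{g_0}\cdots a_{g_h}}{a_n}(p^2+q^2)^{g_0+\cdots+g_{h-1}}.
\]
Lemmas \ref{lem:a} and \ref{lem:blocks}(i) now give (\ref{eq:pattern}).

We continue by proving (\ref{eq:dc}). There are at most $(2d+2)^c$ divisions into components and blocks. Fix one. Let the $j$th component have $c_j$ blocks, and let $m_j=c_1+\cdots+c_{j-1}$. The mass $\pi$ has a factor $p$ or $q$ for each pair of nodes, which we assign to the later node. Note that $q \leq e^{-\alpha}$ and $p=e^{-\alpha-\beta}$.

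The $i$th follower is preceded by $i-1$ followers and by its own leader. Moreover, the $j$th component has a follower, which is preceded by $m_j$ further leaders. So the factors assigned to the followers multiply to at most
\[
\exp\Big(-\alpha\tbinom{d+1}{2}-\alpha\textstyle\sum_j m_j-\beta f_0\Big).
\]
The pattern is determined by the parents of the leaders. The factors assigned to the leaders multiply to the probability of these parents when each earlier node is chosen independently with probability $p$. Two conditions are necessary for such a choice to give a pattern. First, the $c_j$ leaders of the $j$th component must agree on the $m_j$ earlier leaders. This has probability at most $e^{-\alpha(c_j-1)m_j}$. Second, they must not form a v-structure. A Latin square gives $\lfloor c_j/3 \rfloor^2$ triples of them such that no two triples share a pair, so this has probability at most $(1-p^2q)^{\lfloor c_j/3 \rfloor^2}$. All these conditions involve disjoint sets of pairs. Since $c^2=2\sum_j c_jm_j+\sum_j c_j^2$, the result follows from (\ref{eq:pattern}). \qed
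\end{proof}

By (\ref{eq:dc}), $\mu_D(v \geq x) \leq Ce^{-x^2/C}$. In particular, $\Ex[v] \leq C$. Since $S \leq v!$, the total of $\mu_E$ is at least $1/C$.

\begin{lem}\label{lem:lower}
Let $s_1,\ldots,s_j \geq 2$ have sum $N \leq n$, where $N$ is large enough. Let $\pi$ be the mass of the disjoint union of complete graphs of these orders.
\begin{itemize}
\item[(i)] If $\max_i s_i \leq 2N/3$, then the classes with $S=\prod_i s_i!$ satisfy
\[
\mu_D=\mu_E\textstyle\prod_i s_i! \geq \rho^N\pi/(C\,j!).
\]
\item[(ii)] If $j=1$, then $\mu_E(S \geq N!) \geq \pi N^{-CN}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $X$ count the lists of disjoint sets $B_1,\ldots,B_j$ of sizes $s_1,\ldots,s_j$ such that each set is complete and ancestral in the random DAG. By (\ref{eq:anc}) and Lemma \ref{lem:a}, $\Ex[X]=\pi a_{n-N}/a_n \geq \rho^N\pi/C$.

To prove (i), condition on a given list being counted, and let $G'$ be the DAG on the other nodes. Call the list good if no source of $G'$ has all its parents in a single $B_i$, and no covered arrow of $G'$ joins two nodes with the same parents in $\bigcup_i B_i$. The expected numbers of sources and covered arrows of $G'$ are bounded, the latter because $\Ex[v] \leq C$. So the list fails to be good with probability at most $Cjq^{N/3}+C(p^2+q^2)^N \leq 1/2$. If the list is good, then all the covered arrows lie within the sets $B_i$, and this remains so when these sets are reordered. Hence, the class consists exactly of these reorderings, and each of its members has at most $j!$ good lists. This proves (i).

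To prove (ii), note that $X \leq 2^v$ and $\Ex[X] \geq e^{-CN^2}$. By the tail bound for $v$, at least half of $\Ex[X]$ comes from the DAGs with $v \leq C'N$, for a large enough constant $C'$. These DAGs satisfy $XS \leq N^{CN}$, and $X \geq 1$ implies $S \geq N!$. \qed
\end{proof}

\section*{Appendix C: Asymptotic Behavior of Large Classes}

For a probability vector $x$, let $H(x)=-\sum_i x_i\log x_i$ and $\Phi(x)=H(x)+\gamma\sum_i x_i^2$. The inequality in the next lemma is due to Harremo\"es and Tops{\o}e \cite{HT2001}. We give a proof because we also need its stability.

\begin{lem}\label{lem:entropy}
We have $\Phi(x) \geq \varphi(J)$. If $\gamma \to \gamma_\infty$ as in Theorem \ref{the:main} and $\Phi(x) \leq \varphi(J)+o(1)$, then entries of size $(1+o(1))/J$ add up to $1-o(1)$.
\end{lem}

\begin{proof}
Sort the entries decreasingly. Then $x_i \leq 1/i$, and thus $\sum_i x_i\log i \leq H(x)$. So the vectors with $H$ at most a given constant form a compact subset of $\ell^1$, on which $\Phi$ is lower semicontinuous. Hence, a minimizer exists.

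The function $g(u)=\gamma u^2-u\log u$ is strictly concave below $1/(2\gamma)$ and strictly convex above. So a minimizer has at most one positive entry $b<1/(2\gamma)$, and its other positive entries have a common value $a$. Suppose that both kinds occur. Then $g'(a)=g'(b)$. Since $g'' \leq 2\gamma$, spreading $b$ evenly over the entries equal to $a$ changes $\Phi$ by at most
\[
bg'(b)+\gamma b^2-g(b)=b(2\gamma b-1)<0,
\]
which is a contradiction. Therefore, every minimizer is uniform on its support, and the inequality follows. If $\gamma_\infty$ is finite, then its minimizer is unique, and the second claim follows by compactness. If $\gamma \to \infty$, then $J \sim \gamma$ and $\varphi(J)=1+\log\gamma+o(1)$. The second claim then follows from the identity
\[
\Phi(x)=1+\log\gamma+\textstyle\sum_i x_i\big(\gamma x_i-1-\log(\gamma x_i)\big),
\]
because $u-1-\log u$ is bounded away from zero when $u$ is bounded away from 1. \qed
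\end{proof}

\begin{proof}[of Theorem \ref{the:main}]
We start by proving (\ref{eq:tail}). Note that $\gamma=O(L)$, $J=O(L)$, $\gamma/J=O(1)$ and $\varphi(J)=O(\log L)$. Let
\[
\Psi^*=\alpha k^2/2+\alpha k^2\varphi(J)/L \qquad \text{and} \qquad \Psi=\alpha d^2/2+\beta f+\eta c^2 .
\]
Let $m$ be the least integer such that $(m!)^J \geq t$. By Stirling's formula, $Jm=k+k(\log J+o(1))/L$. Our assumptions on $t$ ensure that $Jm \leq n$. Lemma \ref{lem:lower}, applied to $J$ cliques of size $m$, gives
\begin{equation}\label{eq:low}
\mu_E(S \geq t) \geq \exp(-\Psi^*-o(k^2/L)).
\end{equation}
On the other hand, summing (\ref{eq:dc}) over $d$, $c$ and $f$ gives, for large $x$,
\begin{equation}\label{eq:psi}
\mu_D(\Psi \geq x) \leq \exp(-x+O(\sqrt{x}\log x)).
\end{equation}

Consider a class with $S \geq t$ and $\Psi \leq \Psi^*+k^2/L$. Then $c=O(k)$ and $d \leq k+O(k\log L/L)$. By Lemma \ref{lem:blocks}(i),
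\[
(k-1)!<2^c\textstyle\prod_i r_i! \leq 2^c(d+1)!,
\]
so $d \geq k-O(k/L)$. Substituting this into the bound on $\Psi$ shows that $c=o(k)$. Let $x_i=(r_i-1)/d$. Since $\sum_i\log(r_i+1) \leq c\log(2+d/c)=o(k)$, Stirling's formula turns the first inequality above into
\[
kL-k \leq d\log d-d-dH(x)+o(k).
\]
That is, $dH(x) \leq (d-k)L+o(k)$. Hence, $H(x)=O(\log L)$ and $d \geq k+k(H(x)-o(1))/L$. Let $f'$ be the number of edges between followers in different blocks, so that $f=f'+\sum_i\binom{r_i-1}{2}$. Since $\beta/2=\alpha\gamma/L$, we obtain
\begin{equation}\label{eq:det}
\Psi \geq \alpha k^2/2+(\Phi(x)-o(1))\,\alpha k^2/L+\beta f'.
\end{equation}
By Lemma \ref{lem:entropy}, every class with $S \geq t$ thus has $\Psi \geq \Psi^*-o(k^2/L)$. Together with (\ref{eq:low}) and (\ref{eq:psi}), this proves (\ref{eq:tail}) for both distributions.

We continue by proving (i). By (\ref{eq:low}) and (\ref{eq:psi}), $\Psi \leq \Psi^*+o(k^2/L)$ whp under both conditional distributions. Let $r=k/J$. By (\ref{eq:det}) and Lemma \ref{lem:entropy}, the following holds whp.
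\begin{itemize}
\item[(a)] We have $c=o(k)$ and $v=(1+o(1))k$. All but $o(k)$ nodes of the pattern lie in blocks of size $(1+o(1))r$, which we call the \emph{main} blocks.
\end{itemize}
If $J=1$, then the main block is a clique whose factor has size at least $(k!)^{1-o(1)}$, whereas $S \leq v!=(k!)^{1+o(1)}$. This proves (i).

Finally, we prove (ii). Now $J \geq 2$, $p<1/2$, $q=e^{-\alpha}$ and $w=e^{-\beta}$. From $\gamma_{J-1} \leq \gamma \leq \gamma_J$ we get $\log 2 \leq \gamma/J<1.25$. Therefore,
\begin{equation}\label{eq:price}
\beta r=\frac{2\gamma}{J}\cdot\frac{\alpha k}{L} \qquad \text{and} \qquad \frac{\alpha k}{L} \leq \beta r \leq 2.5\,\frac{\alpha k}{L}.
\end{equation}
Moreover, $\beta=\Omega(1/L)$, so (\ref{eq:det}) gives $f'=o(k^2)$ whp. As no block has more than $(1/2+o(1))k$ nodes, the following also holds whp.
\begin{itemize}
\item[(b)] No clique in a chain component has more than $0.6k$ nodes.
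\end{itemize}
We consider only the classes with $S \geq t$ that satisfy (a) and (b).

Fix $0<\delta<1/5$. Call a block of the pattern \emph{tiny} if it has fewer than $k^{1/10}$ nodes, \emph{regular} if its size is between $(1-\delta)r$ and $(1+\delta)r$, and \emph{irregular} otherwise. Let $u$ and $y$ be the numbers of nodes in tiny and irregular blocks, respectively. Both are $o(k)$ by (a). Let $z$ be the number of linked regular blocks. Since $\delta$ is arbitrary, it suffices to show that $u=y=z=0$ whp.

The \emph{type} of a pattern is its division into components and blocks. We bound the measure of each type, and then compare it with that of a suitable disjoint union of cliques. For a list $s$ of sizes with sum $N$, let
\[
\mathcal{E}(s)=\alpha\tbinom{N}{2}+\beta\textstyle\sum_i\tbinom{s_i}{2}-N\log\rho \qquad \text{and} \qquad \sigma(s)=\sum_i\log s_i! .
\]
Note that $e^{-\mathcal{E}(s)}$ is the quantity $\rho^N\pi$ in Lemma \ref{lem:lower}.

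\smallskip
\noindent\emph{Bounding a type.} Fix a type, and let $s$ list the sizes of its blocks that are not tiny. Their sum is $N=(1+o(1))k$. We sum $\pi$ over the parent sets of the blocks, from the last block to the first. A block of size $l$ that is preceded by $m$ nodes contributes at most
\[
p^{\binom{l}{2}}(p^l+q^l)^m=p^{\binom{l}{2}}q^{lm}(1+w^l)^m .
\]
If the block is not tiny, then $(1+w^l)^m \leq 2$. If it is also linked, then its parent set is not empty, and this factor improves to $(1+w^l)^m-1 \leq 2me^{-\beta l}$. For a tiny block with $l \geq 2$, we use the bound $q^{(l-1)m}$.

A block with $l=1$ is linked. Its parents outside its component are determined by the first block of the component. Its parents inside the component form a clique, so they are among the last such parent and the parents of that node in the component. There are at most $v$ choices for the last parent. By (b), each choice leaves at most $0.6k$ pairs undetermined, and these contribute a factor of at most 1. Every other pair contributes at most $q$.

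Now, count the factors $q$ that come from pairs with one node in a given tiny block and the other among the $N$ nodes. There are at least $(l-1)N$ of them if $l \geq 2$, and at least $N-0.6k$ if $l=1$. In both cases, there are at least $0.39kl$. Absorbing the factor $\rho^u$, we conclude that
\begin{equation}\label{eq:type}
\sum\rho^v\pi \leq k^{O(c)}\exp\big(-\mathcal{E}(s)-0.8\beta rz-0.38\alpha ku\big),
\end{equation}
where the sum is over the patterns of the type that satisfy (b). Moreover, if there are $y_0$ irregular blocks, then Lemma \ref{lem:blocks}(i) gives
\begin{equation}\label{eq:deficit}
\log t \leq \sigma(s)+(y_0+z)\log 2+u(L/10+\log 2).
\end{equation}

\smallskip
\noindent\emph{Constructing a better list.} We modify $s$ in three steps, until $\sigma$ reaches the right-hand side of (\ref{eq:deficit}). New nodes are always spread as evenly as possible over the main blocks. Only $o(k)$ nodes are added, so these blocks keep size $(1+o(1))r$. Each new node raises $\sigma$ by $\log r+o(1)=(1+o(1))L$, and it raises $\mathcal{E}$ by $(1+o(1))\alpha k$.

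First, if $y>0$, then delete the irregular blocks and add the least number $y'$ of nodes that brings $\sigma$ to at least $\sigma(s)+y_0\log 2$. Write the size of an irregular block as $r_i=\xi_i r$, and note that $\xi_i=O(L)$. Since $r_i \geq k^{1/10}$, Stirling's formula gives
\[
y'-y=\frac{1}{\log r+o(1)}\sum_i r_i(\log\xi_i-1+o(1)),
\]
where the sum is over the irregular blocks. In particular, $y' \leq (1+o(1))y$. The first and last terms of $\mathcal{E}$ together change by $(1+o(1))\alpha k(y'-y)$. The middle term changes by at most $(1+o(1))\beta ry-\beta\sum_i\binom{r_i}{2}$. By (\ref{eq:price}), the total change is at most
\[
\frac{\alpha k}{L}\sum_i r_i\Big(\log\xi_i-1+\frac{\gamma}{J}(2-\xi_i)+o(1)(1+\xi_i+|\log\xi_i|)\Big).
\]
If $J \to \infty$, then $\gamma/J \to 1$, and the bracket is below a negative constant because $|\xi_i-1|>\delta$. If $J$ is bounded, then $\xi_i=o(1)$ by (a), and the bracket tends to $-\infty$. In both cases, $\mathcal{E}$ decreases by $\Omega(yk/L)$.

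Second, add $\lfloor u/8 \rfloor$ nodes. Each of them makes up for eight of the $u$ terms $L/10+\log 2$ in (\ref{eq:deficit}).

Third, it remains to raise $\sigma$ by
\[
\Delta=z\log 2+(u \bmod 8)(L/10+\log 2)=O(L).
\]
If $\Delta>0$, then take two main blocks and move nodes one at a time from the smaller to the larger. When their sizes are $a \leq b$, a move raises $\mathcal{E}$ by $\beta(b+1-a)$ and raises $\sigma$ by
\[
\log\frac{b+1}{a} \geq \frac{b+1-a}{b+1}.
\]
So $O(\sqrt{rL})=o(r)$ moves suffice, and the last one overshoots by $o(1)$. Hence, $\mathcal{E}$ grows by at most $(1+o(1))\beta r\Delta$.

Let $s'$ be the resulting list and let $M=u+y+z$. By (\ref{eq:price}) and (\ref{eq:deficit}),
\begin{align*}
&\log t \leq \sigma(s') \leq \sigma(s)+O(ML), \\
&\mathcal{E}(s') \leq \mathcal{E}(s)-\Omega(yk/L)+0.7\beta rz+0.26\alpha ku .
\end{align*}

\smallskip
\noindent\emph{Comparing.} The list $s'$ has $O(L)$ entries, each at most $(0.6+o(1))k$, and its sum is $(1+o(1))k \leq n$. So Lemma \ref{lem:lower}(i) applies to it. Note that $c=O(L+M)$. Let $\mu$ be either $\mu_D$ or $\mu_E$. By (\ref{eq:pattern}), (\ref{eq:price}) and (\ref{eq:type}), the classes of our type have measure at most
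\[
\mu(S \geq t)\exp\big(-\Omega(Mk/L)+O(L^2+ML)\big).
\]
There are $k^{O(L+M)}$ types with a given $M$. Summing over $M \geq 1$ gives $o(\mu(S \geq t))$. Thus, whp all the blocks are regular and none is linked. Every nontrivial component is then a single block, and (ii) follows from (a). \qed
\end{proof}

\section*{Appendix D: Counting in the Uniform Case}

In this appendix, $p=1/2$ and $A_m=m!\,2^{\binom{m}{2}}a_m$.

\begin{proof}[of Theorem \ref{the:count}]
Let $X$ count the complete ancestral sets of size $k$ in the random DAG, i.e. its blocks of size $k$ without parents. By (\ref{eq:anc}),
\[
M:=\Ex[X]=k!\binom{n}{k}2^{k(n-k)}\frac{A_{n-k}}{A_n}=\Theta\big(\rho^k2^{-\binom{k}{2}}\big).
\]
We have to show that $\mu_D(S \geq k!) \sim M$ and $\mu_E(S \geq k!) \sim M/k!$.

We start by restricting $d$ and $c$. By property (a) in Appendix C, whp given $S \geq k!$ we have $c=o(k)$ and $d \sim k$. Lemma \ref{lem:blocks}(ii) then gives $S \leq 2c(d+1)!$, which forces $d \geq k-1$. Note that $X \geq 1$ implies $d \geq k-1$ too.

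Call a set of classes \emph{negligible} if it contributes $o(M)$ to $\Ex[\max(X,1)]$. Its classes with $S \geq k!$ then contribute $o(M/k!)$ to $\mu_E$. If $d=k-1+i$ with $i \geq 0$, then $\max(X,1) \leq \binom{v}{k} \leq v^{i+c}$. By (\ref{eq:dc}), the classes with given $i$ and $c$ contribute at most
\[
M\,2^{-ik-\binom{i}{2}}\exp\big(-\eta c^2+O((i+c)\log v)\big).
\]
So the classes with $i \geq 1$, or with $i=0$ and $c>L^2$, are negligible. We may thus assume that $d=k-1$ and $c \leq L^2$.

We continue by describing these classes. Say that a class has a $k$-block if one of its members has a block of size $k$. As $d=k-1$, such a block is the only block of size at least two in a decomposition. By Lemma \ref{lem:blocks}(ii) and its proof, a class has at most $c$ $k$-blocks, each of which occurs in exactly $k!$ members. All the other members number $O(c^2(k-1)!)=o(k!)$. So $S \geq k!$ if and only if the class has a $k$-block, and each $k$-block occurs in a fraction of at least $1/(2c)$ of the members.

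Consider a block of size $k$ with a nonempty parent set. Its $m \geq 1$ outside ancestors form an ancestral set. So the expected number of such blocks in the random DAG is at most
\[
\sum_{m \geq 1}\frac{a_m a_{n-m-k}}{a_n}\,2^{-\binom{k}{2}}2^{-(k-1)m}=O(2^{-k}M).
\]
Since $X \leq c \leq L^2$, the classes that have such a $k$-block are negligible.

Next, suppose that a class has two $k$-blocks $B \neq B'$ without parents. Since $v \leq k+L^2$, they share at least $k-L^2$ nodes, and they lie in one chain component without parents. Take a member in which $B$ is a block, and a node in $B' \setminus B$. This node has at least $k-L^2$ parents in $B$, and it belongs to an ancestral set of size at most $L^2$ in the DAG induced outside $B$. Given that $B$ is complete and ancestral, the expected number of nodes with the latter property is $O(L^4)$ by Lemma \ref{lem:a}. Each of them has the former property with probability $2^{-k+O(L^3)}$. So these classes are negligible too.

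Finally, each remaining class with $S \geq k!$ has exactly one $k$-block, and this block has no parents. The class has $(1+o(1))k!$ members, of which exactly $k!$ have $X=1$ and the rest have $X=0$. Hence, these classes have $\mu_E \sim M/k!$ and $\mu_D \sim M$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{the:components}]
Let $T_m$ denote either the number of DAGs or the number of EGs on $m$ nodes. By Lemma \ref{lem:a} and the remark after Lemma \ref{lem:upper}, $T_m=\Theta(m!\,2^{\binom{m}{2}}\rho^{-m})$. A graph is a DAG, or an EG, if and only if each of its connected components is. For fixed $j$, the number of disjoint unions of such graphs of orders $n_1,\ldots,n_j \geq 1$ with sum $n$ is therefore
\[
O\big(n!\,\rho^{-n}2^{\sum_i\binom{n_i}{2}}\big).
\]
The exponent of 2 equals $\binom{n-j+1}{2}$ if all the $n_i$ but one equal 1. Otherwise, it is smaller by at least $n-j-1$. There are at most $n^j$ choices for the orders.

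Taking $j=2$ shows that almost all the graphs are connected, and that $(1+o(1))nT_{n-1}$ of them are disconnected. In general, $(1+o(1))\binom{n}{j-1}T_{n-j+1}$ graphs have exactly $j$ connected components. Dividing the counts for EGs by those for DAGs proves the theorem. \qed
\end{proof}

\section*{Appendix E: Large Classes of Sparse Graphs}

For a chordal graph $U$, let $S(U)$ be the number of its acyclic orientations without v-structures. We use the following description of those with a given source \cite{HB2012,HJY2015}. If $U$ is connected and $x$ is a node, then the other nodes can be partitioned into connected sets $Q$, each with a nonempty set $P_Q$, with this property. The orientations with source $x$ are obtained by giving every node of $Q$ the parents $P_Q$ outside $Q$, and orienting each $U[Q]$ independently, acyclically and without v-structures. In particular, some $x$ satisfies $S(U) \leq |U|\prod_Q S(U[Q])$, where $|U|$ is the number of nodes.

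\begin{proof}[of Theorem \ref{the:sparse}]
We work with the unnormalized weights $w^m$, where $w=\Theta(1/n)$. Let $W$ be the total weight of the EGs with $S \geq t$. Fix $\delta>0$. It suffices to show that the DAGs with $S \geq t$ and $\max_\tau S_\tau \geq e^{\delta n}$ have total weight $o(W)$.

We start by bounding the number of undirected edges. A disjoint union of cliques of a large constant size shows that $W \geq n^{-O(n)}$. The DAGs with more than $n\log^2 n$ arrows have total weight at most
\[
\sum_{m>n\log^2 n}(en^2w/m)^m=o(W).
\]
In the other DAGs, every clique has at most $n^{0.6}$ nodes. Suppose that $l$ arrows lie within chain components. They are specified by giving, for each node, its number of parents in its component, its last such parent, and the others from among the parents of that last parent in the component. The remaining arrows contribute a factor of at most $(1+w)^{n^2}=e^{O(n)}$. So these DAGs have total weight at most $n^{O(n)}(2n^{0.6}w)^l$. We may thus assume that $l \leq Cn$ for a constant $C$. Then $S \leq 2^{Cn}$.

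We continue by cutting the chain components into \emph{pieces}. Let $R$ be a large constant, and start with the chain components as pieces. While some piece $U$ has more than $R$ nodes, replace it with $\{x\}$ and the sets $Q$ above. This divides the product of the values $S(\cdot)$ of the pieces by at most $|U|$, and it orients at least $|U|-1$ edges. So the total loss is a factor of at most $e^{\theta n}$, where $\theta=C\log(R+1)/R$. Let $\Gamma$ be the disjoint union of the final pieces. It is chordal, it has at most $Cn$ edges, and $S(\Gamma) \geq te^{-\theta n}$. The nodes of a piece have a common set of parents outside it. The graph $\Gamma$ and these parent sets determine the class.

If $S_\tau \geq e^{\delta n}$, then $\tau$ is cut, and all its pieces with at least two nodes have nonempty parent sets. A piece with $j \leq R$ nodes has at most $R^j$ orientations. So these pieces contain at least $\delta n/(2\log R)$ nodes if $R$ is large enough.

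Now, fix $\Gamma$ and sum over the parent sets. There are at most $2^n$ ways to choose which of them are nonempty. A piece with $j$ nodes and a nonempty parent set contributes $(1+w^j)^n-1$. This is $O(1)$ for $j=1$, and at most $e^{O(j)}n^{-j/2}$ for $j \geq 2$. Therefore, the DAGs in question have total weight at most
\[
e^{O(n)}\,n^{-\delta n/(4\log R)}\sum_\Gamma w^{m(\Gamma)},
\]
where $m(\Gamma)$ is the number of edges of $\Gamma$.

Finally, we compare this sum with $W$. Let $R_0$ be a constant, independent of $R$, such that $R_0! \geq (2^{4C}e)^{R_0}$. At least $n/2$ nodes of $\Gamma$ have degree at most $4C$. Choose $R_0\lceil \theta n/R_0 \rceil$ of them, delete their edges, and group them into cliques of size $R_0$. Deleting the edges at one such node divides $S(\cdot)$ by at most $2^{4C}$. So the new graph is chordal and represents at least $e^{\theta n}S(\Gamma) \geq t$ DAGs, i.e. it is one of the EGs counted in $W$. It differs from $\Gamma$ in $O(\theta n)$ pairs of nodes. Hence,
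\[
\sum_\Gamma w^{m(\Gamma)} \leq n^{O(\theta n)}W,
\]
where the implied constant does not depend on $R$. Since $\theta\log R \to 0$ as $R \to \infty$, the total weight is $o(W)$ for large enough $R$. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMP1997}
Andersson, S.A., Madigan, D., Perlman, M.D.: A Characterization of Markov Equivalence Classes for Acyclic Digraphs. Annals of Statistics 25, 505--541 (1997)

\bibitem{BRRW1986}
Bender, E.A., Richmond, L.B., Robinson, R.W., Wormald, N.C.: The Asymptotic Number of Acyclic Digraphs I. Combinatorica 6, 15--22 (1986)

\bibitem{BT2017}
Bernstein, M., Tetali, P.: On Sampling Graphical Markov Models. arXiv:1705.09717 (2017)

\bibitem{Chickering1995}
Chickering, D.M.: A Transformational Characterization of Equivalent Bayesian Network Structures. In: Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence, 87--98 (1995)

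\bibitem{ES2026}
Engel, R., Schmid, D.: Markov Equivalence Class Sizes of Affine Preferential Attachment Graphs. arXiv:2612.04250 (2026)

\bibitem{Gillispie2006}
Gillispie, S.B.: Formulas for Counting Acyclic Digraph Markov Equivalence Classes. Journal of Statistical Planning and Inference 136, 1410--1432 (2006)

\bibitem{GP2002}
Gillispie, S.B., Perlman, M.D.: The Size Distribution for Markov Equivalence Classes of Acyclic Digraph Models. Artificial Intelligence 141, 137--155 (2002)

\bibitem{HT2001}
Harremo\"es, P., Tops{\o}e, F.: Inequalities Between Entropy and Index of Coincidence Derived from Information Diagrams. IEEE Transactions on Information Theory 47, 2944--2960 (2001)

\bibitem{HB2012}
Hauser, A., B\"uhlmann, P.: Characterization and Greedy Learning of Interventional Markov Equivalence Classes of Directed Acyclic Graphs. Journal of Machine Learning Research 13, 2409--2464 (2012)

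\bibitem{HJY2015}
He, Y., Jia, J., Yu, B.: Counting and Exploring Sizes of Markov Equivalence Classes of Directed Acyclic Graphs. Journal of Machine Learning Research 16, 2589--2609 (2015)

\bibitem{Jahn2025}
Jahn, E., Eberhardt, F., Schulman, L.J.: Lower Bounds on the Size of Markov Equivalence Classes. arXiv:2506.20933 (2025)

\bibitem{Katz2019}
Katz, D., Shanmugam, K., Squires, C., Uhler, C.: Size of Interventional Markov Equivalence Classes in Random DAG Models. arXiv:1903.02054 (2019)

\bibitem{Pena2013}
Pe\~{n}a, J.M.: Approximate Counting of Graphical Models Via MCMC Revisited. arXiv:1301.7189 (2013)

\bibitem{SS2022}
Schmid, D., Sly, A.: On the Number and Size of Markov Equivalence Classes of Random Directed Acyclic Graphs. arXiv:2209.04395 (2022)

\bibitem{Studeny2005}
Studen\'y, M.: Probabilistic Conditional Independence Structures. Springer (2005)

\bibitem{VP1990}
Verma, T., Pearl, J.: Equivalence and Synthesis of Causal Models. In: Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence, 220--227 (1990)

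\bibitem{WBL2023}
Wien\"obst, M., Bannach, M., Li\'skiewicz, M.: Polynomial-Time Algorithms for Counting and Sampling Markov Equivalent DAGs with Applications. arXiv:2205.02654 (2022)

\end{thebibliography}

\end{document}
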